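\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\ms}{m_\star}
\newcommand{\He}{\mathrm{He}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hM}{\widehat M}
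\newcommand{\hT}{\widehat T}
\newcommand{\ii}{\mathrm i}

\title{A computational barrier at width $d^{3/4}$\\ in learning hierarchical multi-index models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hierarchical multi-index model is a sum of features along orthogonal directions of $\R^d$, with coefficients $a_k\asymp k^{-\gamma}$. For even links with a non-zero second Hermite coefficient, Defilippis, Krzakala, Loureiro and Maillard showed that a spectral method attains the optimal scaling law, which is $(n/d)^{-1+1/(2\gamma)}$ for $n$ samples and $\gamma>1/2$. Their number of features stays fixed as $d\to\infty$. We determine how far the result extends when this number grows with $d$. For generic links, we give a polynomial-time algorithm that follows the optimal law through the first $d^{3/4}$ features. Beyond that point, for every non-quadratic even link of polynomial growth, we prove that predictors of low degree in the labels cannot beat the slower law $n^{-(2\gamma-1)/(2\gamma+4/3)}$. Our algorithm attains this second law, while the Bayes risk continues to follow the first. All rates hold up to logarithmic factors.
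\end{abstract}

\section{Introduction}

A common explanation of neural scaling laws is that a task consists of many features of decreasing importance, and that more data uncovers more of them. For this explanation to cover a long learning curve, it has to apply to a large number of features. This raises a question: \emph{how deep into the hierarchy can an efficient algorithm keep pace with the best statistical procedure?}

\citet{DKLM26a} studied targets $\sum_{k\le\ms}a_kg_k(\ip{w_k}{x})$ with orthonormal directions, even links and $a_k\asymp k^{-\gamma}$. If the links have a non-zero second Hermite coefficient, they find no gap. The $k$-th feature emerges at $n\asymp d/a_k^2$, both for the Bayes estimator and for a spectral method. Their analysis sends $d\to\infty$ before the width $\ms$. Physics calculations predict the same statistical exponent at width proportional to $d$ \citep{DXG25,NB26}, so one might expect the order of limits to be immaterial.

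We show that it matters for computation. Up to logarithms, reaching depth $k$ in the hierarchy efficiently costs
\begin{equation}\label{eq:threshold}
n_k=a_k^{-2}\max\bigl(d,\,k^{4/3}\bigr)
\end{equation}
samples, where necessity is proved for low-degree polynomials. Our \textbf{main contributions} are:
\begin{itemize}[leftmargin=2em,itemsep=2pt]
\item[(i)] \textbf{A lower bound for the whole class.} If $na_k^2\ll k^{4/3}$, predictors of low degree in the labels miss essentially all of the non-quadratic part of the features beyond the $k$-th. The links may be rough and may differ from feature to feature, and the coefficients need only be of order $k^{-\gamma}$. The bound survives an oracle that is more accurate than the spectral estimator.

\item[(ii)] \textbf{A matching algorithm.} For an exact power law and a generic link, a polynomial-time algorithm learns the first $k$ features from $\widetilde O(n_k)$ samples. It decomposes a fourth-order tensor inside narrow windows of the spectrum. It applies at every width $\ms\le d$.

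\item[(iii)] \textbf{A second scaling exponent.} For $\gamma>1/2$, the efficient learning curve changes slope at $n=d^{1+3\gamma/2}$, when $d^{3/4}$ features have been learned. The Bayes curve does not. For $\gamma=1$, the efficient exponent falls from $1/2$ to $3/10$.
\end{itemize}

Here is the heuristic behind the exponent $4/3$. The $B$ features nearest to the $k$-th have coefficients within about $a_kB/k$ of each other. On their span, the spectral matrix has noise of size $\sqrt{B/n}$. It therefore mixes about $B=k^2/(na_k^2)$ features. Unmixing them requires fourth-order information, and efficient methods for fourth-order tensors in dimension $B$ need $na_k^2\gtrsim B^2$. The two relations meet at $B=k^{2/3}$ and $na_k^2=k^{4/3}$.

\paragraph{Further related works ---}
At fixed width, \citet{DKLM26a,DKLM26b} trace large computational gaps to a noise sensitivity exponent greater than one, that is, to a vanishing second Hermite coefficient. Our gap occurs when that exponent equals one. For quadratic links, scaling laws at growing width were obtained by \citet{DXG25} and \citet{BEVW25}. These links escape our bound, since their features need not be unmixed. \citet{RNWL25} analyze SGD at width a small power of $d$, and \citet{NB26} derive Bayes-optimal laws at linear width by a cavity argument. Both assume that the second Hermite coefficient vanishes. \citet{WTDKL26} point out the difficulty caused by shrinking eigenvalue gaps, in a compositional model. \citet{ZBG26} find that SGD in extensive-width networks stalls after fitting the quadratic part, for a time set by the next Hermite degree. To our knowledge, neither the threshold \eqref{eq:threshold} nor the width $d^{3/4}$ has been identified before.

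Our lower bound starts from the cumulant inequality of \citet{SW22}. Low-degree estimation bounds are known for tensor PCA \citep{KMW24,FS26} and for tensors with independent components \citep{W23}. Here the components form a complete orthonormal basis of a subspace, and this dependence is what hides them from second-order statistics. The orders of the cumulants we need are those familiar from Weingarten calculus \citep{CS06}. We give a direct proof that covers non-polynomial functions and growing order.

Reducing the dimension with a second moment before decomposing a tensor goes back at least to \citet{AGHKT14}, and to \citet{ZSJBD17} for networks. We use tensor unfolding \citep{RM14}, and Gaussian contractions with spectral truncation \citep{MSS16,SS17}. The new ingredient is the restriction to windows of about $k^{2/3}$ eigenvectors. Its analysis is guided by eigenvector profiles of deformed Wigner matrices \citep{B20} and by relative perturbation bounds \citep{JW20}.

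\section{Setting}

We use the model of \citet{DKLM26a}, rescaled so that the directions have unit norm, and we allow any width $\ms\le d$.

\begin{definition}[Hierarchical multi-index data]\label{def:model}
Let $w_1,\dots,w_{\ms}$ be a uniformly random orthonormal family in $\R^d$, and let $a_1\ge\dots\ge a_{\ms}>0$ satisfy $\sum_ka_k^2=1$. We observe $n$ independent samples
\begin{equation}\label{eq:data}
y_i=f_\star(x_i)+\sqrt\Delta\,\xi_i,\qquad f_\star(x)=\sum_{k=1}^{\ms}a_kg_k(\ip{w_k}{x}),
\end{equation}
where $x_i\sim\cN(0,I_d)$, $\xi_i\sim\cN(0,1)$ and $\Delta>0$ is fixed. The risk of a predictor is $R(\hat f)=\E(\hat f(x)-f_\star(x))^2$, averaged over the directions, the data and a fresh $x$. Its infimum over all predictors is $R^{\rm Bayes}$.
\end{definition}

The normalization gives $a_k\le k^{-1/2}$. Predictors may know the coefficients and the links. For $z\sim\cN(0,1)$, write
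\[
\mu_\ell(g)=\E[g(z)\He_\ell(z)],\qquad \nu(g)=\sum_{\ell\ge4}\mu_\ell(g)^2/\ell!\,.
\]
For even $g$, the number $\nu(g)$ is the squared $L^2$ distance from $g$ to the quadratic polynomials.

\begin{assumption}[Scale-free targets]\label{asm:general}
Each $g_k$ is even and centered. For constants $C_0,b,\gamma>0$, we have $|g_k(z)|\le C_0(1+|z|)^b$ and $C_0^{-1}k^{-\gamma}\le a_k/a_1\le C_0k^{-\gamma}$.
\end{assumption}

Centering only shifts the labels by a known constant, so this contains the class of \citet{DKLM26a}. The low-degree bound needs nothing more. For the matching results we specialize as follows.

\begin{assumption}[Exact power law, generic link]\label{asm:exact}
Assumption~\ref{asm:general} holds with $a_k=a_1k^{-\gamma}$ and $g_k=g$. The link $g$ is weakly differentiable, $\E g'(z)^2<\infty$, and $\mu_2(g)\mu_4(g)\ne0$.
\end{assumption}

Examples are $|z|-\sqrt{2/\pi}$ and $\frac12\He_2+\frac1{48}\He_4$, both used in the experiments of \citet{DKLM26a}.

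\begin{definition}[Degree-$D$ predictor]
A predictor has degree $D$, with side information $\cO$, if $\hat f(x)$ is a polynomial of degree at most $D$ in $y_1,\dots,y_n$ whose coefficients are arbitrary measurable functions of $(x,x_1,\dots,x_n,\cO)$.
\end{definition}

Failure at all polylogarithmic degrees is standard evidence of computational hardness \citep{SW22}. A power-law spectrum calls for some care, because an eigendecomposition resolves gaps that a polynomial of small degree cannot. We therefore give the predictor an idealized eigendecomposition for free.

\begin{definition}[Spectral oracle]\label{def:oracle}
Let $k\le\ms/2$ and $B=\lceil k^{2/3}\rceil$. Split $(k,\ms]$ into ranges $(k',k'']$ with $2k'\le k''\le4k'$. In each range, sort the indices by $a_j\mu_2(g_j)$ and cut them into consecutive groups of size $B$, leaving fewer than $B$ over. Call a group a \emph{block} if $a_j\mu_2(g_j)$ varies on it by at most $a_{k'}B^{-1/2}\log B$. The oracle $\cO_k$ reveals the span of the directions in each block, and every $w_j$ that belongs to no block. In particular, it reveals $w_1,\dots,w_k$.
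\end{definition}

The oracle determines the matrix $\E[y(xx^\top-I)\mid w]$ to within $a_kk^{-1/3}\log k$ in operator norm. When $na_k^2\le k^{4/3}$, the noise level $\sqrt{d/n}$ of the empirical matrix is at least $a_kk^{-1/6}$, which is much larger.

Throughout, $c$ and $C$ are positive constants that depend only on $C_0,b,\gamma,\Delta$, and on $g$ under Assumption~\ref{asm:exact}. They may change from line to line. Tildes hide logarithmic factors, and $\|\cdot\|$ is the Euclidean or operator norm.

\section{Main results}

We first state the lower bound, then the algorithm, and finally compare both with the Bayes risk.

\subsection{A low-degree lower bound}

\begin{theorem}\label{thm:lower}
Under Assumption~\ref{asm:general}, there is a constant $C$ with the following property. Suppose that $C\le k\le\ms/2$, $D\ge1$ and
\[
(D\log k)^C\le\min\Bigl\{k,\ \frac{k^{4/3}}{na_k^2}\Bigr\}.
\]
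Then every degree-$D$ predictor with side information $\cO_k$ satisfies
\[
R(\hat f)\ \ge\ \sum_{j>k}a_j^2\Bigl(\nu(g_j)-\frac{C}{\log k}\Bigr).
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. If $na_k^2\le k^{4/3-\varepsilon}$, the theorem covers degrees up to a power of $k$. The leading term is the entire energy of the features $j>k$ in Hermite degrees above two.

\begin{remark}
Giving the features different second Hermite coefficients does not avoid the barrier. The numbers $a_j\mu_2(g_j)$ with $k<j\le2k$ lie in an interval of length $O(a_k)$, so most of them are crowded however they are chosen.
\end{remark}

\subsection{A matching polynomial-time algorithm}

Work under Assumption~\ref{asm:exact} and write $\mu_\ell=\mu_\ell(g)$. Define a matrix $M$, and a self-adjoint operator $T$ on symmetric matrices, by
\[
M=\sum_ja_jw_jw_j^\top,\qquad T(A)=\sum_ja_j(w_j^\top Aw_j)\,w_jw_j^\top.
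\]
Split the data into $4+\lceil\log_2n\rceil$ batches of equal size $n_0$. Let $\hM$ be the average of $y(xx^\top-I)/\mu_2$ over batch $1$. Let $\hT_h(A)$ be the average over batch $h$ of
\begin{equation}\label{eq:That}
\frac{y}{\mu_4}\Bigl[(x^\top Ax-\tr A)(xx^\top-I)-2(Axx^\top+xx^\top A)+2A\Bigr].
\end{equation}
The bracket is the fourth Hermite tensor of $x$ contracted with $A$. Hence $\hM$ and $\hT_h$ are unbiased estimates of $M$ and $T$.

\begin{algorithm}[ht]
\caption{Tensor decomposition in spectral windows}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} the data, a depth $K$, a small constant $\varepsilon_0$ and a large constant $C_1$.
\STATE Run steps 1--3 for each $k\le K$, with $a=a_k$.
\STATE \textit{1. Windows.} List the non-zero spectral projectors $P$ of $\hM$ that correspond to subintervals of $[a-2a/\log n,\ a+2a/\log n]$ and have rank at most $k^{2/3}\log^2n$.
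\STATE \textit{2. Candidates.} For each $P$, let $\Pi$ be the spectral projector of $A\mapsto P\hT_2(PAP)P$ on $[a/2,\infty)$. Draw $n^{C_1}$ standard Gaussian elements $A$ of the range of $\Pi$. For each, take a top unit eigenvector $v$ of $P\hT_3(A)P$ in the range of $P$. Keep it if $v^\top\hT_4(vv^\top)v\ge(1-\varepsilon_0)a$.
\STATE \textit{3. Refinement.} Let $Q$ be the spectral projector of $\hM$ on $[a/2,2a]$. For $h=5,6,\dots$, replace each kept $v$ by $Q\hT_h(vv^\top)v$, normalized to unit length.
\STATE \textit{4. Readout.} Among all resulting vectors, select a maximal family $(v_j)$ whose pairwise inner products are at most $1/2$ in absolute value. Output $0$ if it has more than $d$ members. Let $\hat a_j$ be $v_j^\top\hM v_j$ clipped to $[0,1]$. By a singular value decomposition, find orthonormal $(\hat w_j)$ minimizing $\sum_j\hat a_j^2\|\hat w_j-v_j\|^2$.
\STATE \textbf{return} $\hat f(x)=\sum_j\hat a_jg(\ip{\hat w_j}{x})$.
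\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{asm:exact}, there are constants $\varepsilon_0,C_1,C$ with the following property. Suppose that $n\ge C$, $K\le\ms$ and
\[
na_K^2\ge\max(d,K^{4/3})\log^Cn.
\]
Then Algorithm~\ref{alg} runs in time polynomial in $n$. With probability $1-n^{-\omega(1)}$, the family $(v_j)$ has $O(K)$ members and contains each of $w_1,\dots,w_K$ up to sign and an error $o(1)$. Moreover,
\begin{equation}\label{eq:upper}
R(\hat f)\le C\sum_{j>K}a_j^2+\frac{Kd\log^Cn}{n}.
\end{equation}
\end{theorem}

\begin{remark}
The size of the windows is the main point of the proof (Appendix~\ref{app:upper}). The Davis--Kahan theorem places $w_k$ in a window of about $k\sqrt{d/(na_k^2)}$ eigenvectors. This would preserve the optimal law only up to $k\approx\sqrt d$. Lemma~\ref{lem:window} shows that the noise outside the leading directions mostly shifts nearby eigenvalues together, which allows much narrower windows.
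\end{remark}

\subsection{Scaling laws at polynomial width}

The statistical rate does not change at width $d^{3/4}$. The next proposition follows from standard arguments, which we give in Appendix~\ref{app:bayes}.

\begin{proposition}\label{prop:bayes}
Under Assumption~\ref{asm:exact}, let $n,d\ge C$. Then $R^{\rm Bayes}$ is at most the right side of \eqref{eq:upper} for every $K\le\ms$. If $k\le\ms/2$ and $na_k^2\le cd$, then $R^{\rm Bayes}\ge c\sum_{j>k}a_j^2$.
\end{proposition}

From now on, let $n$ and $\ms$ be fixed powers of $d\to\infty$, and let $\ll$ mean smaller by a power of $d$.

\begin{corollary}[Two scaling exponents]\label{cor}
Under Assumption~\ref{asm:exact}, let $\gamma>1/2$ and $d\ll n\ll d\,\ms^{2\gamma}$. Then $R^{\rm Bayes}=\widetilde\Theta\bigl((n/d)^{-1+1/(2\gamma)}\bigr)$. Define
\[
R^{\rm eff}=\begin{cases}
(n/d)^{-\frac{2\gamma-1}{2\gamma}},& n\le d^{1+3\gamma/2},\\[3pt]
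n^{-\frac{2\gamma-1}{2\gamma+4/3}},& n\ge d^{1+3\gamma/2}.
\end{cases}
\]
Algorithm~\ref{alg} attains risk $\widetilde O(R^{\rm eff})$, and every predictor of polylogarithmic degree has risk $\widetilde\Omega(R^{\rm eff})$. In particular, there is a polynomial gap for some $n$ in this range if and only if $\ms\gg d^{3/4}$.
\end{corollary}

\begin{remark}[An abrupt drop]
If $\ms\gg d^{3/4}$, the same two theorems show that the second law persists for $n\ll\ms^{2\gamma+4/3}$. Within logarithmic factors of that sample size, Theorem~\ref{thm:upper} starts to apply with $K=\ms$. The risk then falls to $\widetilde O(\ms d/n)$, a drop by the polynomial factor $\ms^{4/3}/d$.
\end{remark}

\begin{remark}[Slow decay]
If $\gamma<1/2$, take $k=\lfloor\ms/2\rfloor$ in the lower bounds and $K=\ms$ in the upper bounds. The Bayes risk starts to vanish at $n\approx\ms d$. The corresponding threshold for efficient prediction, in the sense of Corollary~\ref{cor}, is $n\approx\max(\ms d,\ms^{7/3})$.
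\end{remark}

\section{Conclusion and limitations}

The agreement between statistical and computational rates found by \citet{DKLM26a} extends to $d^{3/4}$ features. For low-degree predictors it extends no further, unless the links are essentially quadratic. The obstruction is the crowding of the coefficients, which every power law produces. It does not appear when $d\to\infty$ is taken first, so it does not conflict with their theorems.

The lower bound is unconditional for low-degree predictors. For general polynomial-time algorithms it is evidence of hardness and not a proof. Our algorithm uses knowledge of $g$ and of the coefficients, and its running time has a large exponent. When $\mu_4(g)=0$, Theorem~\ref{thm:lower} still holds, but we do not claim that it is tight. We also leave open whether gradient training attains \eqref{eq:threshold}.

\appendix

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

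We reduce the theorem to a problem in dimension $B$, and then bound the cumulants of that problem. The estimate on Haar matrices that we need is proved in Appendix~\ref{app:haar}.

\subsection{Reduction to one block}

\begin{proposition}\label{prop:block}
Let $0<a\le B^{-1/2}$, and let $\varphi_1,\dots,\varphi_B$ be even and centered, with
\[
|\varphi_j(z)|\le C_0a(1+|z|)^b,\qquad |\mu_2(\varphi_j)-\mu_2(\varphi_1)|\le aB^{-1/2}\log B.
\]
Let $u_1,\dots,u_B$ be the rows of a Haar matrix $U\in O(B)$. Draw $n$ samples as in \eqref{eq:data}, in dimension $B$, with target $f_U(x)=\sum_j\varphi_j(\ip{u_j}{x})$. If $B\ge C$ and $(D\log B)^C\le\min\{B,B^2/(na^2)\}$, then every degree-$D$ predictor has risk at least $\sum_j\nu(\varphi_j)-Ca^2$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume that $R(\hat f)<\infty$. For a block $I$ with span $V_I$, let $\mathcal L_I\subset L^2(\cN(0,I_d))$ consist of the centered functions of the projection of $x$ on $V_I$. These spaces are mutually orthogonal. The projection of $f_\star$ on $\mathcal L_I$ is $f_I=\sum_{j\in I}a_jg_j(\ip{w_j}{\cdot})$. The projection $\hat f_I$ of $\hat f$ still has degree $D$ in the labels, because $\mathcal L_I$ is determined by $\cO_k$. Bessel's inequality gives
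\[
R(\hat f)\ge\sum_I\E\|\hat f_I-f_I\|_{L^2}^2.
\]
Fix a block $I$ in the range $(k',k'']$. Condition on $\cO_k$, on all directions outside $I$, and on the components of $x_1,\dots,x_n$ orthogonal to $V_I$. Then $(w_j)_{j\in I}$ is a Haar basis of $V_I$. The other features shift each label by a known amount, which preserves the degree. Proposition~\ref{prop:block} applies with $\varphi_j=a_jg_j$ and $a=a_{k'}\le k^{-1/2}\le B^{-1/2}$. So $I$ contributes at least $\sum_{j\in I}a_j^2\nu(g_j)-Ca_{k'}^2$.

In this range, the numbers $a_j\mu_2(g_j)$ lie in an interval of length $Ca_{k'}$. Hence at most $C\sqrt B/\log B$ groups fail to be blocks, and at most $Ck/\log k$ indices lie in no block. There are at most $3k'/B$ blocks. The range therefore contributes at least
\[
\sum_{k'<j\le k''}a_j^2\nu(g_j)-Ck'a_{k'}^2/\log k.
\]
Finally, $k'a_{k'}^2\le C\sum_{k'<j\le k''}a_j^2$. Summing over the ranges proves the theorem.
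\end{proof}

\subsection{Proof of Proposition \ref{prop:block}}

We use Theorem 2.2 of \citet{SW22} in the following form. Let $(X_0,\dots,X_n)$ be a bounded random vector, and let $Y_i=X_i+\sqrt\Delta\,\xi_i$ for $1\le i\le n$, with independent standard Gaussian noise. Every polynomial $q$ of degree at most $D$ satisfies
\begin{equation}\label{eq:SW}
\E(q(Y)-X_0)^2\ge\Var X_0-\sum_{\alpha\in\mathbb N^n,\ 1\le|\alpha|\le D}\frac{\kappa_\alpha^2}{\alpha!\,\Delta^{|\alpha|}}.
\end{equation}
Here $\kappa_\alpha$ is the joint cumulant of $X_0$ and $\alpha_i$ copies of each $X_i$. Their statement takes $X_0$ to be a function of $X_1,\dots,X_n$. The general case follows by replacing $X_0$ with its conditional mean.

We apply \eqref{eq:SW} to $X_i=f_U(x_i)$, conditionally on the test point $x_0$ and on $x_1,\dots,x_n$. For independent uniform unit vectors $u,u'$, the Hermite expansion gives
\begin{equation}\label{eq:variance}
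\E_x\Var_Uf_U(x)=\sum_{\ell\ge2}\frac1{\ell!}\Bigl[\sum_j\mu_\ell(\varphi_j)^2-\Bigl(\sum_j\mu_\ell(\varphi_j)\Bigr)^2\E\ip{u}{u'}^\ell\Bigr]\ge\Bigl(1-\frac3B\Bigr)\sum_j\nu(\varphi_j).
\end{equation}
We used Cauchy--Schwarz, $\E\ip{u}{u'}^2=1/B$, and $\E\ip{u}{u'}^\ell\le3/B^2$ for $\ell\ge4$. The right side is at least $\sum_j\nu(\varphi_j)-Ca^2$, so it remains to bound the cumulants.

For a cumulant of order $t$, the letter $H$ denotes a quantity $(t\log B)^C$, whose exponent may increase from line to line.

\begin{lemma}\label{lem:cumulant}
Let $x_1,\dots,x_s$ be independent $\cN(0,I_B)$ vectors, with $s\ge2$. Let $t_1=1$, let $t_2,\dots,t_s\ge1$, and put $t=\sum_it_i$. Let $\kappa$ be the joint cumulant, over $U$, of $t_i$ copies of each $f_U(x_i)$. If $B\ge C$ and $(t\log B)^C\le B$, then
\[
\|\kappa\|_{L^2(x_1,\dots,x_s)}\le H^t\,B\,(a/B)^s\,a^{(t-2s)_+}.
\]
\end{lemma}

At most $n^{s-1}2^t$ multi-indices $\alpha$ have $|\alpha|=t-1$ and support of size $s-1$. By the lemma, for some $H_0=(D\log B)^{C'}\ge2$, the expectation of the sum in \eqref{eq:SW} is at most
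\[
\sum_{s\ge2}n^{s-1}B^2\Bigl(\frac aB\Bigr)^{2s}\sum_{t\ge s}H_0^t\,a^{2(t-2s)_+}
\le3a^2H_0^2\sum_{s\ge2}\Bigl(\frac{H_0^2na^2}{B^2}\Bigr)^{s-1}\le a^2.
\]
These inequalities use $H_0a^2\le1/2$ and $H_0^4na^2/B^2\le1/6$. Both follow from the hypothesis when $C$ is large. This proves Proposition~\ref{prop:block}.\qed

\subsection{Proof of Lemma \ref{lem:cumulant}}

Write $x_i=\rho_i\sqrt B\,\omega_i$ with $\|\omega_i\|=1$, and condition on the $\rho_i$. Set $Z_{ji}=\sqrt B\ip{u_j}{\omega_i}$, so that $f_U(x_i)=\sum_j\varphi_j(\rho_iZ_{ji})$.

\paragraph{The second harmonic is small.}
Let $\zeta=\sqrt B\ip{u}{\omega}$, with $u$ a fixed unit vector and $\omega$ uniform. The spherical harmonic component of degree two of $\omega\mapsto\varphi_j(\rho\zeta)$ is $\lambda_j(\rho)(\zeta^2-1)$, where
\[
\lambda_j(\rho)=\E[\varphi_j(\rho\zeta)(\zeta^2-1)]\big/\E(\zeta^2-1)^2.
\]
The denominator is at least one, so $|\lambda_j(\rho)|\le Ca(1+\rho)^b$. With $\chi(\rho)=(1+\rho)^b(1+\sqrt B|\rho-1|)$, we claim that
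\begin{equation}\label{eq:lambda}
|\lambda_j(\rho)-\lambda_1(\rho)|\le aB^{-1/2}(\log B)^C\chi(\rho).
\end{equation}
For $|\rho-1|\ge1/2$ this follows from the previous bound. Otherwise let $h=\varphi_j-\varphi_1$. Replacing $\zeta^2-1$ by $\rho^2\zeta^2-1$ changes $\E[h(\rho\zeta)(\zeta^2-1)]$ by at most $Ca|\rho-1|$. The law of $\zeta$ is within $C/B$ of $\cN(0,1)$ in total variation \citep{DF87}, so that of $\rho\zeta$ is within $C(|\rho-1|+1/B)$. Both laws are sub-Gaussian. Truncating at $C\sqrt{\log B}$ therefore gives
\[
\bigl|\E[h(\rho\zeta)(\rho^2\zeta^2-1)]-\mu_2(h)\bigr|\le a(\log B)^C(|\rho-1|+1/B).
\]
The hypothesis on $\mu_2(h)$ now yields \eqref{eq:lambda}.

\paragraph{Three types of samples.}
For each $i$ with $t_i=1$, write $f_U(x_i)=F_i^0+F_i^1$, where
\[
F_i^1=\sum_j\bigl(\lambda_j(\rho_i)-\lambda_1(\rho_i)\bigr)(Z_{ji}^2-1).
\]
As a function of $\omega_i$, the term $F_i^1$ is a harmonic of degree two. The term $F_i^0$ is even, and its component of degree two is $\lambda_1(\rho_i)\sum_j(Z_{ji}^2-1)$. This vanishes because the $u_j$ form a basis. Its component of degree zero does not depend on $U$, so it does not affect a cumulant of order at least two.

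Expand $\kappa$ by multilinearity into at most $2^s$ terms, and fix one of them, $\kappa'$. Let $S_0$ and $S_1$ be the sets of samples for which it uses $F_i^0$ and $F_i^1$. Let $S_2=\{i:t_i\ge2\}$. Let $\mathcal P$ be the orthogonal projection in $L^2(\omega_1,\dots,\omega_s)$ onto harmonic degrees at least four in each $\omega_i$ with $i\in S_0$, and at least two in each $\omega_i$ with $i\in S_1$. We have just shown that $\mathcal P\kappa'=\kappa'$.

Each of the $t$ arguments of $\kappa'$ is a sum over $j$ of even functions of $Z_{ji}$. These functions are bounded by $Ha\chi(\rho_i)(1+|z|)^{b+2}$, with an extra factor $B^{-1/2}$ when $i\in S_1$. Expand over the row indices. At most $t^tB^r$ choices use exactly $r$ distinct rows. Lemma~\ref{lem:haar}, with the notation introduced just before it, gives
\begin{equation}\label{eq:expand}
\kappa'=a^tB^{-|S_1|/2}\prod_i\chi(\rho_i)^{t_i}\Bigl(\sum_GC_G\Theta^G+\mathcal E\Bigr),\qquad |C_G|\le H^tB^{2-c(G)},\quad\|\mathcal E\|_{L^2}\le H^tB^{1-s}.
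\end{equation}
The sum has at most $H^t$ terms. Each $G$ has even degrees and fewer than $2s$ edges.

\paragraph{Bounding the graphs.}
Apply $\mathcal P$ to \eqref{eq:expand}. The monomial $\Theta^G$ has degree $\deg_G(i)$ in $\omega_i$. It is therefore annihilated unless $\deg_G\ge4$ on $S_0$ and $\deg_G\ge2$ on $S_1$. If $G$ has $e$ edges, H\"older's inequality gives
\[
\|\Theta^G\|_{L^2}\le(\E\Theta_{12}^{2e})^{1/2}\le(2e/B)^{e/2}\le H^t\prod_iB^{-\deg_G(i)/4}.
\]
In a surviving graph, vertex $1$ is not isolated, so $c(G)$ is at least one plus the number of isolated vertices. A vertex of $S_2$ thus gains a factor $B^{-1}$ through $c(G)$ if it is isolated, and at least $B^{-1/2}$ through its degree otherwise. Hence
\[
|C_G|\,\|\mathcal P\Theta^G\|_{L^2}\le H^tB^{1-|S_0|-|S_1|/2-|S_2|/2}.
\]
The same bound holds for $\mathcal P\mathcal E$. Also $\|\chi(\rho_i)\|_{L^q}\le(Cq)^C$ for $q\ge2$, so integrating over the radii costs a factor $H^t$. We obtain
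\[
\|\kappa'\|_{L^2}\le H^tB\,(a/B)^{|S_0|+|S_1|}\prod_{i\in S_2}a^{t_i}B^{-1/2}.
\]
Since $a\le B^{-1/2}$, each factor in the product is at most $(a/B)a^{t_i-2}$. Finally, $\sum_{i\in S_2}(t_i-2)\ge(t-2s)_+$.\qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Fix the directions and complete them to an orthonormal basis, with $a_j=0$ for $j>\ms$. All coordinates refer to this basis. We write w.o.p.\ for probability $1-n^{-\omega(1)}$, which allows union bounds over polynomially many events. Every $o(\cdot)$ is uniform as $n\to\infty$.

\subsection{Preliminary estimates}

Symmetrization and Khintchine's inequality give $\|y\|_{L^q}\le(Cq)^C$ for $q\ge2$.

Suppose that $(\phi,\psi)\in\R\times\R^p$, where $p\le n_0$ and $\E\psi\psi^\top\preceq2I$. Suppose also that $\phi$ and $\|\psi\|/\sqrt p$ obey the same moment bound as $y$. Then, for $\sigma=n^{-1/2}\log^{C'}n\ge n_0^{-1/2}$ with $C'$ large, independent copies satisfy
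\begin{equation}\label{eq:bernstein}
\Bigl\|\frac1{n_0}\sum_{i\le n_0}\phi_i\psi_i\psi_i^\top-\E\phi\psi\psi^\top\Bigr\|\le\sigma\sqrt p\qquad\text{w.o.p.}
\end{equation}
Indeed, truncating $|\phi|$ and $\|\psi\|/\sqrt p$ at a large power $L$ of $\log n$ changes no sample w.o.p., and changes the mean by $n^{-\omega(1)}$. The truncated summands have norm at most $L^3p$ and second moment of norm at most $2L^4p$. The matrix Bernstein inequality \citep{T12} gives \eqref{eq:bernstein}.

Let $P$ be a projector of rank $r$ and let $A=PAP$ be symmetric, both independent of batch $h$. After increasing $C'$, the following hold w.o.p.:
\begin{gather}
\|\hM-M\|\le\sigma\sqrt d,\qquad\|(\hM-M)_{JJ}\|\le\sigma\sqrt{|J|}\quad\text{for a fixed }J\subset[d],\label{eq:c1}\\
\|P(\hT_h-T)(A)P\|\le\sigma\sqrt r\,\|A\|_F,\label{eq:c2}\\
\sup_{A'=PA'P,\ \|A'\|_F=1}\|P(\hT_h-T)(A')P\|_F\le\sigma r\quad\text{if }r^2\le n_0.\label{eq:c3}
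\end{gather}
For the first term of \eqref{eq:That}, use $\phi=y(x^\top Ax-\tr A)/\|A\|_F$ with $\psi=Px$ and $\psi=1$ to get \eqref{eq:c2}. Use $\phi=y$ and $\psi=P(xx^\top-I)P\in\R^{r^2}$ to get \eqref{eq:c3}. The remaining terms, and \eqref{eq:c1}, follow with $\phi=y$ and $\psi$ equal to $1$ or to a projection of $x$.

We also need a stability bound. For any two orthonormal families $(w_j)$ and $(w_j')$,
\begin{equation}\label{eq:lip}
\Bigl\|\sum_ja_j\bigl(g(\ip{w_j}{\cdot})-g(\ip{w_j'}{\cdot})\bigr)\Bigr\|_{L^2}^2\le\E g'(z)^2\sum_ja_j^2\|w_j-w_j'\|^2.
\end{equation}
The left side equals $2\sum_\ell\frac{\mu_\ell^2}{\ell!}\bigl[\sum_ja_j^2-\sum_{j,l}a_ja_l\ip{w_j}{w_l'}^\ell\bigr]$. Only even $\ell$ occur, so dropping the terms $j\ne l$ increases it. Then use $1-q^\ell\le\ell(1-q)$ and $\sum_\ell\ell\mu_\ell^2/\ell!=\E g'(z)^2$.

Now fix $k\le K$ and put $a=a_k$ and $E=\hM-M$. With $C$ large, the hypothesis of the theorem gives
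\begin{equation}\label{eq:snr}
\sigma\max(\sqrt d,k^{2/3})\log^4n\le a\le k^{-1/2}.
\end{equation}

\subsection{Each feature lies in a narrow window}

\begin{lemma}\label{lem:window}
W.o.p., one of the projectors $P$ listed in step 1 satisfies $\|Pw_k\|=1-o(1)$.
\end{lemma}

\begin{proof}
Let $S=\{j:a_j\ge a/2\}$ and $\eta=ak^{-1/3}/\log n$. Then $|S|\le Ck$, and consecutive coefficients in $S$ differ by at least $ca/k$. Write $F=\hM_{S^cS}=E_{S^cS}$ and $Y=\hM_{S^cS^c}$. If $S^c$ is empty, the terms involving them are absent. By \eqref{eq:c1} and \eqref{eq:snr}, we have $\|F\|=o(a)$ and $\|Y\|\le a/2+o(a)$. Hence $\|(Y-\zeta)^{-1}\|\le5/a$ whenever $\operatorname{Re}\zeta\ge3a/4$.

\emph{Independent signs.}
Let $x^\perp$ be the restriction of $x$ to $S^c$. Let $\cF$ be generated by the variables $y_i$, $x_i^\perp$ and $|x_{ij}|$, $j\in S$, of batch $1$. The matrix $Y$ is $\cF$-measurable. Since $g$ is even, the signs of the $x_{ij}$, $j\in S$, are independent and uniform given $\cF$. The columns $F_j=(\mu_2n_0)^{-1}\sum_iy_ix_{ij}x_i^\perp$ are therefore conditionally independent Rademacher sums, with covariances
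\[
\Sigma_j=(\mu_2n_0)^{-2}\sum_iy_i^2x_{ij}^2\,x_i^\perp x_i^{\perp\top}.
\]
Let $\Sigma=\mu_2^{-2}\E[y^2x^\perp x^{\perp\top}]$, which has norm at most $C$. Since $y-a_jg(x_j)$ is independent of the coordinate $x_j$, we have $\|\E[y^2(x_j^2-1)x^\perp x^{\perp\top}]\|\le Ca_j$. Thus \eqref{eq:bernstein} gives, w.o.p.,
\begin{equation}\label{eq:Sigma}
\|n_0\Sigma_j-\Sigma\|\le Ca_j+\sigma\sqrt d\le Ca_j\qquad(j\in S).
\end{equation}

\emph{Removing the common shift.}
The function $s(\theta)=\tr[\Sigma(Y-\theta)^{-1}]/n_0$ is continuous on $[3a/4,2a]$, where $|s|\le Cd/(n_0a)=o(a/\log n)$. Let $\theta$ be the smallest solution there of $\theta+s(\theta)=a$. It is $\cF$-measurable, and $|\theta-a|\le a/\log n$. Put $\zeta=\theta+\ii\eta$ and $G=(Y-\theta)^{-1}$. The Schur complement formula reads
\begin{equation}\label{eq:schur}
\bigl[(\hM-\zeta)^{-1}\bigr]_{SS}=(M_{SS}-a-\ii\eta+N_1+N_2+N_3)^{-1},
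\end{equation}
where
\begin{gather*}
N_1=E_{SS}-F^\top GF+\E[F^\top GF\mid\cF],\qquad N_2=\operatorname{diag}\bigl(s(\theta)-\tr(\Sigma_jG)\bigr)_{j\in S},\\
N_3=F^\top\bigl(G-(Y-\zeta)^{-1}\bigr)F.
\end{gather*}
Let $W=\operatorname{diag}(|a_j-a-\ii\eta|^{-1/2})_{j\in S}$. We show that $\|WN_lW\|=o(1)$ for $l=1,2,3$.

First, $\|N_3\|\le25\eta\|F\|^2/a^2=o(\eta)$ and $\|W\|^2=1/\eta$. Next, \eqref{eq:Sigma} bounds the $j$-th entry of $N_2$ by $Ca_jd/(n_0a)$. Using $a_j\le|a_j-a|+a$ and \eqref{eq:snr}, we get
\[
\|WN_2W\|\le\frac{Cd}{n_0a}+\frac{Cd}{n_0\eta}\le\frac{Cak^{1/3}}{\log^7n}=o(1).
\]

\emph{The fluctuating term.}
Fix $J\subset S$ and a unit vector $v$ supported on $J$. Given $\cF$, the vector $Fv$ is a linear function of the signs, with covariance $\sum_jv_j^2\Sigma_j\preceq(C/n_0)I$. So $v^\top F^\top GFv$ is a quadratic form in the signs. Its matrix has rank at most $d$ and norm at most $C/(n_0a)$. By the Hanson--Wright inequality \citep{RV13}, it deviates from its mean by at most $C(\sqrt{du}+u)/(n_0a)$, with probability $1-2e^{-u}$. Take $u=3|J|+\log^2n$ and a $1/4$-net of size $9^{|J|}$. With \eqref{eq:c1} and \eqref{eq:snr}, this gives $\|(N_1)_{JJ}\|\le C\sigma\sqrt{|J|}$ w.o.p.

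Split $S$ into the $O(\log n)$ deterministic shells $J_h=\{j:2^h\eta\le|a_j-a-\ii\eta|<2^{h+1}\eta\}$. The spacing of the coefficients gives $|J_0\cup\dots\cup J_h|\le C2^hk^{2/3}$. For $h'\le h$, it follows that
\[
\|(WN_1W)_{J_hJ_{h'}}\|\le\frac{C\sigma\sqrt{2^hk^{2/3}}}{2^{(h+h')/2}\eta}\le\frac{C\sigma k^{2/3}\log n}{a}\le\frac C{\log^3n}.
\]
Summing over the $O(\log^2n)$ pairs of shells gives $\|WN_1W\|=o(1)$.

\emph{Reading off the window.}
The matrix $V=W(M_{SS}-a-\ii\eta)W$ is diagonal and unitary, with $V_{kk}=-\ii$. So \eqref{eq:schur} equals $W(V^{-1}+N)W$, with $\|N\|=o(1)$. Define
\[
\mathcal Q=\eta\operatorname{Im}(\hM-\zeta)^{-1}=\eta^2\bigl((\hM-\theta)^2+\eta^2\bigr)^{-1}.
\]
Then $\mathcal Q_{kk}=1-o(1)$, and $\mathcal Q_{jj}\le2^{1-h}$ for $j\in J_h$. Let $P$ be the spectral projector of $\hM$ on $[\theta-\eta,\theta+\eta]$. From $I-P\preceq2(I-\mathcal Q)$ we get $\|Pw_k\|=1-o(1)$. From $P\preceq2\mathcal Q$ we get $\sum_{j\in S}P_{jj}\le Ck^{2/3}\log n$.

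A unit eigenvector $v$ with eigenvalue $\lambda$ in this window satisfies $(\lambda-M)v=Ev$. Hence $\|v_{S^c}\|\le4\|E\|/a=o(1)$. Therefore $\operatorname{rank}P\le2\sum_{j\in S}P_{jj}\le k^{2/3}\log^2n$, and $P$ is listed in step 1.
\end{proof}

\subsection{Unmixing a window}

Every listed projector satisfies
\begin{equation}\label{eq:flat}
\|P(M-a)\|\le2a/\log n+\|E\|=o(a).
\end{equation}

\begin{lemma}\label{lem:candidates}
W.o.p., every vector $v$ kept in step 2 satisfies $\ip{v}{w_j}^2\ge1-2\varepsilon_0$ for some $j$ with $a_j=(1+o(1))a$. At least one kept vector does so with $j=k$.
\end{lemma}

\begin{proof}
By \eqref{eq:c2} and \eqref{eq:flat}, every candidate satisfies
\[
v^\top\hT_4(vv^\top)v=\sum_ja_j\ip{v}{w_j}^4+o(a)=a\sum_j\ip{v}{w_j}^4+o(a).
\]
The last sum is at most $\max_j\ip{v}{w_j}^2$. Also $|a_j-a|\,|\ip{v}{w_j}|\le\|(M-a)v\|=o(a)$. This proves the first claim. For the second, it suffices to find a candidate with $\ip{v}{w_k}^4\ge1-\varepsilon_0/2$.

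Take $P$ from Lemma~\ref{lem:window}, and let $r$ be its rank. By \eqref{eq:snr}, $\sigma r=o(a)$, and in particular $r^2\le n_0$. Put $p_j=Pw_j$. Then $\sum_jp_jp_j^\top=P$, and \eqref{eq:flat} gives $a_j\|p_j\|\le(1+o(1))a$ for every $j$. The operator
\[
T_P(A)=PT(PAP)P=\sum_ja_j(p_j^\top Ap_j)\,p_jp_j^\top
\]
is positive semidefinite. Its trace is $\sum_ja_j\|p_j\|^4\le2ar$, and
\[
\ip{A}{T_PA}\le\sum_ja_j\|p_j\|^2\|Ap_j\|^2\le(1+o(1))a\|A\|_F^2.
\]
The unit matrix $A_0=p_kp_k^\top/\|p_k\|^2$ has $\ip{A_0}{T_PA_0}\ge(1-o(1))a$, which is within $o(a)$ of the top eigenvalue. Hence $\|T_PA_0-aA_0\|_F=o(a)$.

By \eqref{eq:c3}, the operator that defines $\Pi$ is within $o(a)$ of $T_P$. It follows that $\operatorname{rank}\Pi\le6r$ and $\|\Pi A_0\|_F=1-o(1)$. So $A_1=\Pi A_0/\|\Pi A_0\|_F$ satisfies $\|T_PA_1-aw_kw_k^\top\|_F=o(a)$.

Write a Gaussian draw as $A=\tau A_1+A'$, where $\tau\sim\cN(0,1)$ and $A'\perp A_1$ are independent. For a large constant $C_2$, the following hold together with probability at least $n^{-C_2^2}/2$:
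\[
\tau\ge C_2\sqrt{\log n},\qquad\|A'\|_F^2\le24r,\qquad|p_j^\top A'p_j|\le2\sqrt{\log n}\,\|p_j\|^2\ \text{ for all }j.
\]
If $C_1\ge C_2^2+1$, then w.o.p.\ some draw has these properties. For that draw, $\sum_jp_jp_j^\top\preceq I$ gives $\|T_PA'\|\le\max_ja_j|p_j^\top A'p_j|\le3a\sqrt{\log n}$. By \eqref{eq:c2}, the sampling error of batch $3$ is at most $\sigma\sqrt r(\tau+\sqrt{24r})=o(a\tau)$. Therefore
\[
\bigl\|(a\tau)^{-1}P\hT_3(A)P-w_kw_k^\top\bigr\|\le3/C_2+o(1).
\]
For $C_2$ large in terms of $\varepsilon_0$, the top eigenvector has the required overlap.
\end{proof}

\subsection{Refinement and readout}

Consider a kept vector and its index $j$ from Lemma~\ref{lem:candidates}. Choose the sign of $w_j$ so that their overlap is positive, and write $e=\|v-w_j\|$ for the current iterate $v$. Initially $e\le2\sqrt{\varepsilon_0}$. Every iterate lies in the range of $Q$, so $\|Mv\|\le3a$. Hence
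\[
\|T(vv^\top)v-a_j\ip{v}{w_j}^3w_j\|\le\max_{l\ne j}\ip{v}{w_l}^2\,\|Mv\|\le3ae^2.
\]
Also $\|(I-Q)w_j\|\le3\|E\|/a$, since $(\hM-a_j)w_j=Ew_j$. By \eqref{eq:c2}, the next iterate has error at most $C(e^2+\sigma\sqrt d/a)$. Choose $\varepsilon_0$ so that $2C\sqrt{\varepsilon_0}\le1/2$. After $\lceil\log_2n\rceil$ steps, $e\le C\sigma\sqrt d/a_j=o(1)$.

Step 4 therefore selects exactly one vector $v_j$ for each index in some set $\cK\supset[K]$. Every $j\in\cK$ has $a_j\ge a_K/2$, so $|\cK|\le CK$. Moreover,
\[
|\hat a_j-a_j|\le\|E\|+\|v_j-w_j\|(\|Mv_j\|+a_j)\le C\sigma\sqrt d=o(a_j).
\]
The family $(w_j)_{j\in\cK}$ is feasible in the minimization of step 4. The triangle inequality then gives $\sum_{j\in\cK}a_j^2\|\hat w_j-w_j\|^2\le CK\sigma^2d$. By \eqref{eq:lip},
\[
\|\hat f-f_\star\|_{L^2}^2\le C\sum_{j\in\cK}\Bigl[(\hat a_j-a_j)^2+a_j^2\|\hat w_j-w_j\|^2\Bigr]+C\sum_{j\notin\cK}a_j^2\le CK\sigma^2d+C\sum_{j>K}a_j^2.
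\]
On the exceptional event, the squared error is at most $Cd$, which is negligible in expectation. There are at most $d^2$ windows for each $k$, and $K\le d\le n$, so the running time is polynomial in $n$.\qed

\section{Proofs of Proposition \ref{prop:bayes} and Corollary \ref{cor}}\label{app:bayes}

\paragraph{Upper bound.}
Take a net of orthonormal $K$-frames that approximates each vector to within $1/n$. It can be chosen with cardinality $N$, where $\log N\le CKd\log n$. By \eqref{eq:lip}, one of the associated functions $\sum_{j\le K}a_jg(\ip{w_j'}{\cdot})$ has squared error at most $C/n^2+C\sum_{j>K}a_j^2$. Clip these functions and the labels at $L=\log^Cn$. This moves each function, and the regression function, by at most $1/n$ in $L^2$. For labels and $N$ functions bounded by $L$, least squares has expected squared error at most twice the best in the class plus $CL^2(1+\log N)/n$ \citep[Theorem 7.1]{GKKW02}. This gives the right side of \eqref{eq:upper}.

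\paragraph{Lower bound.}
Reveal $w_1,\dots,w_k$. Since $g$ is even, the other directions can be taken to be rows of a Haar matrix $U\in SO(p)$, with $p=d-k\ge d/2$. By \eqref{eq:lip}, the Kullback--Leibler divergence between the laws of the data under $U$ and $U'$ is at most $Cna_k^2\|U-U'\|_F^2$. It dominates the squared Hellinger distance. So Cauchy--Schwarz gives, for every bounded statistic $\phi$,
\[
|\E[\phi\mid U]-\E[\phi\mid U']|^2\le Cna_k^2\,\bigl(\E[\phi^2\mid U]+\E[\phi^2\mid U']\bigr)\|U-U'\|_F^2.
\]
The group $SO(p)$ satisfies a log-Sobolev inequality, and hence a Poincar\'e inequality, with constant $C/p$ \citep[Theorem 5.16]{M19}. Applying this to centered $\phi$ gives
\[
\Var\E[\phi\mid U]\le(Cna_k^2/d)\Var\phi\le\tfrac12\Var\phi.
\]
The bound extends to all $\phi\in L^2$. Fix $x$, and let $\phi$ be the posterior mean of $f_\star(x)$. Then $\Var\phi=\operatorname{Cov}(\E[\phi\mid U],f_\star(x))$, so $\Var\phi\le\frac12\Var_Uf_\star(x)$. Thus $R^{\rm Bayes}\ge\frac12\E\Var_Uf_\star(x)$. By \eqref{eq:variance} in dimension $p$, this is at least $\frac12(1-3/p)\nu(g)\sum_{j>k}a_j^2$.\qed

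\paragraph{Proof of Corollary \ref{cor}.}
For $\gamma>1/2$ and $k\le\ms/2$, we have $a_k\asymp k^{-\gamma}$ and $\sum_{j>k}a_j^2\asymp k^{1-2\gamma}$. Put $k_1=(n/d)^{1/(2\gamma)}$ and $k_2=n^{1/(2\gamma+4/3)}$. Then $1\ll k_1\ll\ms$ and $R^{\rm eff}=\min(k_1,k_2)^{1-2\gamma}$. Proposition~\ref{prop:bayes}, at depths of order $k_1$, gives the Bayes rate. It also gives the lower bound when $k_1\le k_2$. When $k_2<k_1$, apply Theorem~\ref{thm:lower} with $k=\lceil k_2\log^{C'}d\rceil$, where $C'$ is large in terms of the degree. For the upper bound, apply Theorem~\ref{thm:upper} with $K=\lfloor\min(k_1,k_2)/\log^{C'}d\rfloor$. Finally, $k_2\ll k_1$ exactly when $k_1\gg d^{3/4}$.\qed

\section{Useful results on Haar matrices}\label{app:haar}

Let $u_1,\dots,u_B$ be the rows of a Haar matrix $U\in O(B)$. Let $\omega_1,\dots,\omega_s$ be independent uniform unit vectors, and put $Z_{ji}=\sqrt B\ip{u_j}{\omega_i}$. Write the Gram matrix of the $\omega_i$ as $\Gamma=I+\Theta$. For a loopless multigraph $G$ on $[s]$, let $\Theta^G$ be the product of $\Theta_{ii'}$ over its edges. Let $c(G)$ be its number of components, counting isolated vertices. As before, $H$ denotes a quantity $(t\log B)^C$.

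\begin{lemma}\label{lem:haar}
Let $t\ge2$, $B\ge C$ and $(t\log B)^C\le B$. Let $(j_v,i_v)_{v\le t}$ be positions, possibly repeated, that occupy exactly $r$ rows and all $s$ columns. Let $\phi_v$ be even functions with $|\phi_v(z)|\le(1+|z|)^{b+2}$. Then the joint cumulant over $U$ satisfies
\[
\kappa\bigl(\phi_1(Z_{j_1i_1}),\dots,\phi_t(Z_{j_ti_t})\bigr)=\sum_Gc_G\Theta^G+\mathcal E,\qquad|c_G|\le H^tB^{2-r-c(G)},\quad\|\mathcal E\|_{L^2(\omega)}\le H^tB^{1-r-s}.
\]
The sum runs over graphs with even degrees and fewer than $2s$ edges, and the $c_G$ do not depend on $\omega$.
\end{lemma}

The proof treats $1/B$ as a complex variable. The order of vanishing in this variable comes from the usual genus count, in the following form.

\begin{lemma}\label{lem:walks}
Consider closed walks of lengths $2p_1,\dots,2p_f$ in a simple bipartite graph. Suppose that each edge is traversed an even number of times in total. Suppose also that the walks cannot be split into two non-empty families with disjoint edge sets. Then they visit at most $2+\sum_h(p_h-1)$ vertices.
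\end{lemma}

\begin{proof}
Represent each walk by a polygon, and pair up sides that lie over the same edge. The pairs define a multigraph on the polygons. All its degrees are even, so it has no bridge. Choose a pairing with the fewest components. If there were more than one, two components would contain pairs over the same edge, and exchanging partners between these pairs would merge them. So the multigraph is connected.

Glue the paired sides, matching endpoints with equal labels. This gives a connected closed surface with $f$ faces and $\sum_hp_h$ edges. It has at least as many vertices as the walks visit, and its Euler characteristic is at most $2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:haar}]
Let $Z$ now denote the $r\times s$ submatrix of occupied rows, and note that $r,s\le t$. For $r+s\le B$, an $r\times s$ corner $A$ of a Haar matrix has density proportional to $\det(I-AA^\top)^{(B-r-s-1)/2}$ on $\{\|A\|<1\}$ \citep[Chapter 7]{E89}. Given $\omega$, the matrix $Z$ has the law of $\sqrt BA\Gamma^{1/2}$. On its support, its density is therefore proportional to $e^{\Phi}$ at $\epsilon=1/B$, where
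\[
\Phi(Z;\epsilon,\Theta)=-\frac{1-(r+s+1)\epsilon}{2}\sum_{p\ge1}\frac{\epsilon^{p-1}}{p}\tr\bigl[(Z\Gamma^{-1}Z^\top)^p\bigr].
\]

\emph{Analytic continuation.}
Put $\Lambda^2=8t\log B$, $N=t^2\Lambda^2$ and $\tau=1/(100N^2)$. The hypothesis gives $1/B\le\tau$. Restrict $Z$ to the box $[-\Lambda,\Lambda]^{r\times s}$, on which $\|Z\|_F^2\le N$. Let $\epsilon$ and the entries $\Theta_{ii'}=\Theta_{i'i}$, $i\ne i'$, be complex numbers of modulus at most $\tau$. Then $\|\Gamma^{-1}-I\|\le2t\tau$, and the $p$-th trace above has modulus at most $(2N)^p$. Hence
\[
\bigl|\Phi+\tfrac12\|Z\|_F^2\bigr|\le4t\tau N+8\tau N^2\le\tfrac18.
\]
Let $\mathsf P_{\epsilon,\Theta}$ be the complex measure of total mass one on the box with density proportional to $e^\Phi$. It is well defined, and its density with respect to the truncated standard Gaussian has modulus at most $2$. Let $\mathsf K(\epsilon,\Theta)$ be the joint cumulant of the $\phi_v(Z_{j_vi_v})$ under $\mathsf P_{\epsilon,\Theta}$, defined by the moment--cumulant formula. It is holomorphic on this polydisc, and $|\mathsf K|\le H^t$.

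Let $c_G$ be the coefficient of $\Theta^G$ in the Taylor series of $\mathsf K(1/B,\cdot)$. Flipping the sign of column $i$ of $Z$ shows that $\mathsf K$ is unchanged when row and column $i$ of $\Theta$ change sign. So $c_G=0$ unless all degrees of $G$ are even.

\emph{Order of vanishing.}
Partition the columns into $c$ classes, and suppose that $\Theta$ vanishes between different classes. We claim that
\begin{equation}\label{eq:vanish}
\mathsf K(\epsilon,\Theta)=O(\epsilon^{r+c-2})\qquad\text{as }\epsilon\to0.
\end{equation}
By analyticity, it suffices to treat real $\Theta$. Call a pair $(j,\mathcal C)$ of a row and a class a \emph{cell}, and let $Z_{j,\mathcal C}$ be the corresponding row vector. Under $\mathsf P_{0,\Theta}$, these vectors are independent and each is symmetric. We have
\[
\Psi:=\Phi(Z;\epsilon,\Theta)-\Phi(Z;0,\Theta)=\sum_{p\ge1}\beta_p(\epsilon)\tr\bigl[(Z\Gamma^{-1}Z^\top)^p\bigr],
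\]
where $\beta_p$ is a polynomial divisible by $\epsilon^{\max(1,p-1)}$. For small $\epsilon$, the function $\mathsf K$ equals $\sum_{q\ge0}\kappa_0(\phi_1,\dots,\phi_t,\Psi,\dots,\Psi)/q!$. Here $\Psi$ is repeated $q$ times, and $\kappa_0$ is the cumulant under $\mathsf P_{0,\Theta}$. Each power of $\epsilon$ receives finitely many contributions. With $l_{p+1}=l_1$, expand
\[
\tr\bigl[(Z\Gamma^{-1}Z^\top)^p\bigr]=\sum_{l_1,\mathcal C_1,\dots,l_p,\mathcal C_p}\ \prod_{h=1}^pZ_{l_h,\mathcal C_h}\Gamma_{\mathcal C_h}^{-1}Z_{l_{h+1},\mathcal C_h}^\top.
\]
Each term is a closed walk of length $2p$ in the complete bipartite graph between rows and classes, whose edges are the cells. Flipping the sign of a cell changes the sign of the term once for each traversal. Regard each $\phi_v$ as a walk of length two that crosses its own cell twice. This is consistent with $\phi_v$ being even.

By symmetry, a joint cumulant of such walks vanishes unless every cell is traversed an even number of times. By independence, it vanishes if the walks split into two families with disjoint cells. The $\phi_v$ visit all $r+c$ vertices. For a non-zero term, Lemma~\ref{lem:walks} therefore gives $\sum_h(p_h-1)\ge r+c-2$. That term is divisible by $\epsilon^{\sum_h(p_h-1)}$, which proves \eqref{eq:vanish}.

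For such $\Theta$ in the polydisc, the Schwarz lemma now gives
\begin{equation}\label{eq:schwarz}
|\mathsf K(1/B,\Theta)|\le H^t(\tau B)^{2-r-c}\le H^tB^{2-r-c}.
\end{equation}
Take the classes to be the components of $G$. Setting the entries between classes to zero does not change the coefficient $c_G$. If $G$ has fewer than $2s$ edges, Cauchy's estimate and $\tau^{-2s}\le H^t$ give the claimed bound on $c_G$.

\emph{The remainder.}
Let $\Theta$ be the actual random matrix, and let $\vartheta=\max_{i,i'}|\Theta_{ii'}|$. Suppose first that $\vartheta\le\tau/2$. The box lies inside the support of $Z$, and $\mathsf P_{1/B,\Theta}$ is the law of $Z$ conditioned on the box. Each entry satisfies $\mathbb P(|Z_{ji}|>u)\le2e^{-u^2/2}$, so the box has probability at least $1-2t^2B^{-4t}$. By Cauchy--Schwarz, conditioning changes each mixed moment, and hence the cumulant, by at most $H^tB^{-2t}$.

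Next apply Cauchy's estimate to $\lambda\mapsto\mathsf K(1/B,\lambda\Theta)$ on $|\lambda|\le\tau/\vartheta$, using \eqref{eq:schwarz} with $c=1$. The Taylor terms of degree at least $2s$ sum to at most $H^tB^{1-r}\vartheta^{2s}$. Since $\|\vartheta^{2s}\|_{L^2}\le s(4s/B)^s$, both errors obey the claimed bound.

Finally, the event $\vartheta>\tau/2$ has probability at most $s^2e^{-B\tau^2/8}$. This is at most $B^{-4t}$, by the hypothesis on $t$. On that event, the cumulant and the Taylor polynomial are both bounded by $H^t$. It therefore contributes at most $H^tB^{-2t}\le H^tB^{1-r-s}$ to $\|\mathcal E\|_{L^2}$.
\end{proof}

\end{document}
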